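# Positive-definiteness in sparse separable priors: exact limits and a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike-and-slab priors for a $k\times k$ precision matrix usually draw exponential diagonal entries and sparse off-diagonal entries independently, and then condition on positive-definiteness. With a fixed slab and inclusion probability $d/k$, the conditioning event is exponentially rare. We determine what the prior becomes as $k\to\infty$. For every symmetric slab and every $d$, one variational problem gives the exponential rate of the normalising constant and the possible limits of the margins. For unimodal slabs there is an explicit critical value $d_c$. Up to $d_c$, the truncation removes a known fraction of the edges and reweights the slab by a Bessel function. Beyond $d_c$, the graph is no longer close to Erdős–Rényi and the correlation between two typical variables does not vanish. The transition has infinite order, and we find its leading exponent. For diffuse non-local slabs the mean degree jumps instead.

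***Keywords:*** positive-definite matrix, spike-and-slab prior, large deviations, phase transition

&nbsp;

Sparse priors on positive-definite matrices are the starting point of Bayesian structure learning in Gaussian graphical models. Let $\Theta=(\theta_{ij})$ be a symmetric $k\times k$ matrix. Under the *separable* distribution $p$, its entries on and above the diagonal are independent, with $\theta_{ii}\sim\mathrm{Exp}(1)$ and $\theta_{ij}\sim(1-\eta)\delta_0+\eta\nu$. We study the *PD-separable* prior

$$p^+(d\Theta)=\frac{\mathbb I(\Theta\succ0)\,p(d\Theta)}{c},\qquad c=\mathbb P(\Theta\succ0).\tag{1}$$

Other exponential rates are covered by rescaling $\Theta$. Throughout, the slab $\nu$ is a fixed symmetric distribution with no atom at zero, and $k\eta\to d\in(0,\infty)$.

Priors of this form and close variants are used by Banerjee and Ghosal (2015), Wang (2015) and Sulem et al. (2025), and $\eta=2/(k-1)$ is a common default. Their drawback is that $\eta$ is not the inclusion probability under $p^+$, and $\nu$ is not the distribution of an included entry. Wang (2015, Section 3), working with a continuous spike, noted that neither quantity is available analytically and calibrated them by simulation. Carter and Rossell (2026) bounded the effect of the truncation in terms of $c$, and showed that it vanishes if the slab shrinks fast enough with $k$. For a fixed slab, however, $c$ is exponentially small. Their bound on the change in the inclusion probability is then of order $k^{-1/2}$, which exceeds the probability itself.

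Our first contribution is to compute the effect of the truncation in this regime. We show that $k^{-1}\log c$ converges to the maximum of an explicit functional of a distribution on $(0,\infty)$. The maximisers describe a whole row of $\Theta$, and hence the inclusion probability, the slab and the diagonal under $p^+$. No moment or smoothness condition on $\nu$ is needed.

Our second contribution is to identify when $p^+$ keeps the interpretation of independent edges. Let

$$\varphi(w)=2|w|K_1(2|w|),\qquad \bar\varphi=\int\varphi\,d\nu,\qquad \frac1{d_c}=\int 2|w|K_0(2|w|)\,\nu(dw),$$

where $K_0,K_1$ are modified Bessel functions of the second kind. For unimodal slabs and $d\le d_c$, the graph is within $o(k)$ edges of an Erdős–Rényi graph of mean degree $d\bar\varphi$. For $d>d_c$ this fails, and the prior produces correlations of order one between typical pairs of variables. For the slab of the Bayesian graphical LASSO, $\bar\varphi=2/3$ and $d_c=3$.

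Several earlier results are related. Dean and Majumdar (2006) computed the exponential rate of positive-definiteness for dense Gaussian matrices. Ganguly and Nam (2022) studied lower tails of the extreme eigenvalue at bounded mean degree, at diverging levels where local structures dominate. Pérez Castillo and Metz (2018) treated spectrally conditioned sparse matrices with the non-rigorous replica method. Integrals over the diagonal of a positive-definite matrix are explicit on trees (Massam and Wesołowski, 2004). They are also explicit on general graphs when the off-diagonal entries are negative and a factor $\det\Theta^{-1/2}$ is included (Sabot et al., 2017). Our functional is a Bethe free energy in the sense of Dembo and Montanari (2010), but its unconstrained supremum is infinite, so the correct constraint has to be found.

Section 1 treats a single edge, Section 2 gives the variational formula and the margins, and Section 3 describes the phase transition. The proofs are collected in the appendix.

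**Notation.** We write $\mathbb P,\mathbb E$ under $p$ and $\mathbb P^+,\mathbb E^+$ under $p^+$. The graph of non-zero off-diagonal entries is $Z$. A graph $z$ has $|z|$ edges, and $c_z=\mathbb P(\Theta\succ0\mid Z=z)$. The prior mean degree is $d_k^+=(k-1)\mathbb P^+(Z_{12}=1)$, and $R$ is the correlation matrix associated with $\Theta^{-1}$. We denote the $\mathrm{Exp}(1)$ distribution by $m$. For functions on $(0,\infty)$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(m)$. Spaces of distributions carry the weak topology. Constants $C$ do not depend on $k$ and may change between lines.

## 1 Characterising $c_z$

The effect of one edge is simplest in terms of marginal precisions. For $w\in\mathbb R$ and $s,s'>0$, define $r\in(-1,1)$, $u$ and $\kappa_w$ by

$$w=-\sqrt{ss'}\,\frac{r}{1-r^2},\qquad u=\frac{r^2}{1-r^2},\qquad \kappa_w(s,s')=\frac{e^{-(s+s')u}}{1-r^4}.\tag{2}$$

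**Lemma 1.** *The positive-definite $2\times2$ matrices $S$ with off-diagonal entry $w$ are in bijection with the pairs $s=1/(S^{-1})_{11}>0$, $s'=1/(S^{-1})_{22}>0$. The correlation in $S^{-1}$ is $r$, and $(S_{11},S_{22})=(1+u)(s,s')$. With $\gamma=S_{22}$,*

$$e^{-\operatorname{tr}S}dS_{11}dS_{22}=\kappa_w(s,s')\,m(ds)\,m(ds')=e^{-\gamma-w^2/\gamma}\,m(ds)\,d\gamma.\tag{3}$$

*The second equality holds for each fixed $s$, under the substitution*

$$\frac1{s'}=\frac1\gamma+\frac{w^2}{\gamma^2s},\qquad r^2=\frac{w^2}{\gamma s+w^2}.\tag{4}$$

The total mass in (3) is $\varphi(w)$, so an isolated edge survives the truncation with probability $\bar\varphi$. Proposition 1 shows that cycles can only help it survive.

**Proposition 1.** *If $e$ is not an edge of $z$, then $c_{z+e}\ge\bar\varphi\,c_z$, with equality when $e$ joins two components of $z$. Hence $c_z\ge\bar\varphi^{|z|}$, with equality for forests, and*

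$$c\ge(1-\eta+\eta\bar\varphi)^{k(k-1)/2}.$$

If equality held for all graphs, $Z$ would be Erdős–Rényi under $p^+$, with inclusion odds multiplied by $\bar\varphi$. We now determine how much the cycles contribute.

## 2 Characterising $p^+$

### 2.1 Computing $c$

Let $\kappa=\int\kappa_w\,\nu(dw)$ and $\kappa^{(2)}=\int r^2\kappa_w\,\nu(dw)$. Let $\mathcal K$ and $\mathcal K_2$ be the integral operators with these kernels with respect to $m$. For a distribution $\mu$ on $(0,\infty)$, put

$$U_\mu(s)=\int\kappa(s,s')\,\mu(ds'),\qquad \mathcal E(\mu)=\int U_\mu\,d\mu,\qquad \Phi_d(\mu)=\frac d2\{\mathcal E(\mu)-1\}-KL(\mu\,\|\,m).$$

Let $\mathcal M$ be the set of distributions $\mu=Fm$ whose density $F$ with respect to $m$ is non-decreasing.

**Theorem 1.** *For every symmetric slab and every $d>0$,*

$$\lim_{k\to\infty}\frac1k\log c=\max_{\mu\in\mathcal M}\Phi_d(\mu).$$

The choice $\mu=m$ gives $-d(1-\bar\varphi)/2$, the bound in Proposition 1. The restriction to $\mathcal M$ is essential. If $\mu$ is uniform on $[\epsilon,2\epsilon]$, then $\mathcal E(\mu)$ is of order $1/\epsilon$ while the divergence is of order $\log(1/\epsilon)$.

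**Proposition 2.** *The set $\mathcal M_d$ of maximisers of $\Phi_d$ over $\mathcal M$ is non-empty and compact. Every $\mu=Fm\in\mathcal M_d$ satisfies*

$$F\propto e^{dU_\mu},\qquad 0\le U_\mu\le1,\qquad 2KL(\mu\,\|\,m)\le d\{\mathcal E(\mu)-\bar\varphi\}.\tag{5}$$

*The function $\xi(s)=sF'(s)$ is continuous, is bounded uniformly for bounded $d$, and satisfies*

$$\xi=dF\,\mathcal K_2\xi.\tag{6}$$

*It is strictly positive unless $\mu=m$. If $d<d'$ and $\mu'\in\mathcal M_{d'}$, then $\mathcal E(\mu)\le\mathcal E(\mu')$.*

Equation (6) says that any maximiser other than $m$ is exactly at the Kesten–Stigum threshold, where squared correlations summed along paths neither grow nor decay.

### 2.2 Computing the margins

We identify a row of $\Theta$ with its diagonal entry and the unordered collection of its non-zero off-diagonal entries. Define a distribution $\mathcal R_\mu$ on rows as follows.

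1. Draw $s\sim\mu$.
2. Draw a Poisson process of pairs $(w_l,s_l)$ with intensity $d\,\kappa_w(s,s')\,\nu(dw)\,\mu(ds')$.
3. Take the $w_l$ as off-diagonal entries and $s(1+\sum_lu_l)$ as the diagonal entry, where $u_l$ is given by (2) at $(w_l,s,s_l)$.

**Theorem 2.** *The distributions of the first row under $p^+$ are tight, and every limit point is a mixture of the $\mathcal R_\mu$ with $\mu\in\mathcal M_d$. Along the same subsequence, $d_k^+$ converges to the corresponding average of $d\,\mathcal E(\mu)$.*

In particular, the row converges whenever the maximiser is unique. By the last part of Proposition 2, $d_k^+$ converges for all but countably many $d$.

## 3 Controlling sparsity

### 3.1 Unimodal slabs

We call $\nu$ unimodal if it has a density that is non-increasing in $|w|$. This includes the Gaussian, Laplace and Student slabs.

**Theorem 3.**

*(i) If $\nu$ is unimodal and $d\le d_c$, then $\mathcal M_d=\{m\}$ and*

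$$\tfrac1k\log c\to-\tfrac d2(1-\bar\varphi),\qquad d_k^+\to d\bar\varphi,\qquad \mathbb E^+R_{12}^2\to0.$$

*The graph $Z$ can be coupled with an Erdős–Rényi graph of limiting mean degree $d\bar\varphi$ so that they differ in $o(k)$ edges on average. In the limit, a row has a $\mathrm{Poisson}(d\bar\varphi)$ number of non-zero off-diagonal entries $w_l$, independent with distribution $\varphi(w)\nu(dw)/\bar\varphi$. Its diagonal entry is $E+\sum_lw_l^2/\gamma_l$. Given the $w_l$, the variables $E\sim m$ and $\gamma_l$ are independent, and $\gamma_l$ has density proportional to $e^{-\gamma-w_l^2/\gamma}$.*

*(ii) If $d>d_c$, then for every symmetric slab $m\notin\mathcal M_d$ and*

$$\lim\tfrac1k\log c>-\tfrac d2(1-\bar\varphi),\qquad \liminf d_k^+>d\bar\varphi,\qquad \liminf\mathbb E^+R_{12}^2>0.$$

*Every limit of the degree distribution has variance strictly larger than its mean.*

Part (i) gives a calibration rule. Consider the prior $\tilde p^+$ that draws $Z$ with independent edges of probability $\eta_0$, and then draws $\Theta$ from $p^+(\cdot\mid Z)$. As Carter and Rossell (2026) explain, $\tilde p^+$ states the intended beliefs about the graph, but its posterior involves the intractable constants $c_z$. The posterior under $p^+$ does not.

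**Corollary 1.** *Let $\nu$ be unimodal and $\eta_0=d_0/k$ with $0<d_0\le\bar\varphi d_c$. If*

$$\frac{\eta}{1-\eta}=\frac1{\bar\varphi}\,\frac{\eta_0}{1-\eta_0},$$

*then $KL(\tilde p^+\|\,p^+)=o(k)$. For any likelihood, the same bound holds for the divergence between the two posteriors, averaged over data generated under $\tilde p^+$.*

The next result shows that the limiting mean degree departs from $d\bar\varphi$ more slowly than any power of $d-d_c$. Define

$$j(y)=\frac12\int|w|\,e^{-2|w|\cosh(y/2)}\,\nu(dw),\qquad v=\int_{\mathbb R}y^2j(y)\,dy<\infty.$$

**Theorem 4.** *Let $\nu$ be unimodal. For any choice of $\mu_d\in\mathcal M_d$, as $d\downarrow d_c$,*

$$d\,\mathcal E(\mu_d)-d\bar\varphi=\exp\left\{-(1+o(1))\,\pi d_c\sqrt{\frac{v}{2(d-d_c)}}\right\}.$$

These results have analogues in localisation theory on trees, which suggested two steps of the proofs. The square-root test function that locates $d_c$ goes back to Abou-Chacra et al. (1973). A singularity of the form in Theorem 4 was proved for the $\mathbb H^{2|2}$ model on regular trees by Poudevigne and Wildemann (2024).

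**Example 1.** After rescaling the diagonal to $\mathrm{Exp}(1)$, the Bayesian graphical LASSO of Wang (2012) has off-diagonal density $e^{-2|w|}$, whatever the penalty. For this slab $\bar\varphi=2/3$ and $d_c=3$, so $\eta=2/k$ gives a limiting mean degree of $4/3$. Mean degree $2$ requires $\eta\sim3/k$, which is exactly critical. Here $j(y)=\{2\cosh(y/4)\}^{-4}$, and the exponent in Theorem 4 is asymptotic to $-\pi\sqrt{2(\pi^2-6)/(d-3)}$.

**Example 2.** For $\nu=N(0,\sigma^2)$,

$$\bar\varphi=\int_0^\infty e^{-\gamma}\sqrt{\frac{\gamma}{\gamma+2\sigma^2}}\,d\gamma,\qquad \frac1{d_c}=\sigma\sqrt{\frac2\pi}\int_0^\infty\frac{e^{-\gamma}}{\gamma+2\sigma^2}\,d\gamma.$$

For $\sigma=1$ this gives $\bar\varphi\approx0.49$ and $d_c\approx3.47$. As $\sigma\to\infty$, the critical mean degree $\bar\varphi d_c$ tends to $\pi/2$. With a diffuse Gaussian slab, mean degree $2$ can therefore be reached only in the correlated phase.

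### 3.2 Non-local slabs

Unimodality cannot be dropped from Theorem 3(i). Consider the moment slab of Johnson and Rossell (2010), with density $(w^2/\sigma^2)N(w;0,\sigma^2)$. Its value of $d_c$ is of order $\sigma^3$, but a discontinuous transition occurs much earlier.

**Proposition 3.** *There are absolute constants $a,A>0$ such that, for the moment slab with $\sigma$ large enough, some $d_*\in[a\sigma^2,45\sigma^2]$ satisfies*

$$\limsup_k d_k^+\le A/\sigma\quad\text{for }d<d_*,\qquad \liminf_k d_k^+\ge a\sigma^2\quad\text{for }d>d_*.$$

An arbitrarily small relative change in $\eta$ thus moves the prior from nearly empty graphs to graphs of large mean degree.

## 4 Discussion

A PD-separable prior can be interpretable even when $c$ is exponentially small. For unimodal slabs with $d\le d_c$, it suffices to multiply the inclusion odds by $\bar\varphi$ and to reweight the slab by $\varphi$. Since $\varphi$ decays exponentially, a heavy-tailed slab loses its heavy tails under the truncation. Beyond $d_c$, the prior also encodes heterogeneous degrees and global correlations, neither of which is visible in its definition.

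Some questions remain open. We have not proved that the maximiser is unique for $d>d_c$, which is why Theorem 2 allows mixtures. Our results give no rate of convergence in $k$. The proofs also use exponential diagonals and exact zeros, so Gamma or fixed diagonals and continuous spikes need further work.

## References

- Abou-Chacra, R., Thouless, D. J. and Anderson, P. W. (1973). A selfconsistent theory of localization. *J. Phys. C* 6.
- Banerjee, S. and Ghosal, S. (2015). Bayesian structure learning in graphical models. *J. Multivariate Anal.* 136.
- Bordenave, C., Lelarge, M. and Massoulié, L. (2018). Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.* 46.
- Carter, J. S. and Rossell, D. (2026). Positive-definiteness in separable priors: effects on prior interpretability and inference. arXiv:2605.22640.
- Dean, D. S. and Majumdar, S. N. (2006). Large deviations of extreme eigenvalues of random matrices. *Phys. Rev. Lett.* 97.
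- Dembo, A. and Montanari, A. (2010). Gibbs measures and phase transitions on sparse random graphs. *Braz. J. Probab. Stat.* 24.
- Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edition. Springer.
- Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
- Ganguly, S. and Nam, K. (2022). Large deviations for the largest eigenvalue of Gaussian networks with constant average degree. *Probab. Theory Related Fields* 184.
- Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *J. R. Stat. Soc. B* 72.
- Massam, H. and Wesołowski, J. (2004). The Matsumoto–Yor property on trees. *Bernoulli* 10.
- Pérez Castillo, I. and Metz, F. L. (2018). Theory for the conditioned spectral density of non-invariant random matrices. arXiv:1803.03314.
- Poudevigne, R. and Wildemann, P. (2024). $\mathbb H^{2|2}$-model and vertex-reinforced jump process on regular trees: infinite-order transition and an intermediate phase. *Comm. Math. Phys.* 405.
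- Sabot, C., Tarrès, P. and Zeng, X. (2017). The vertex reinforced jump process and a random Schrödinger operator on finite graphs. *Ann. Probab.* 45.
- Stephan, L. and Massoulié, L. (2022). Non-backtracking spectra of weighted inhomogeneous random graphs. *Math. Stat. Learn.* 5.
- Sulem, D., Jewson, J. and Rossell, D. (2025). Bayesian computation for high-dimensional Gaussian graphical models with spike-and-slab priors. Preprint.
- Wang, H. (2012). Bayesian graphical lasso models and efficient posterior computation. *Bayesian Anal.* 7.
- Wang, H. (2015). Scaling it up: stochastic search structure learning in graphical models. *Bayesian Anal.* 10.
- Watanabe, Y. and Fukumizu, K. (2009). Graph zeta function in the Bethe free energy and loopy belief propagation. *Adv. Neural Inf. Process. Syst.* 22.

## A Section 1 proofs

### A.1 Proof of Lemma 1

The covariance matrix with variances $1/s,1/s'$ and correlation $r$ has an inverse with diagonal $(1+u)(s,s')$ and off-diagonal entry $-\sqrt{ss'}\,r/(1-r^2)$. Since $r/(1-r^2)$ maps $(-1,1)$ bijectively onto $\mathbb R$, the first claims follow.

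Next, $s=S_{11}-w^2/\gamma$. So $(S_{11},S_{22})\mapsto(s,\gamma)$ is a bijection onto $(0,\infty)^2$ with unit Jacobian, and $\operatorname{tr}S=s+\gamma+w^2/\gamma$. The identities $r^2=w^2/(S_{11}S_{22})$ and $s'=\gamma(1-r^2)$ give (4). Differentiating gives $\partial s'/\partial\gamma=1-r^4$, which proves (3). ∎

We record for later use that $s\,\partial s'/\partial s=r^2s'$ at fixed $\gamma$, that $su=w^2/\gamma$, and that

$$u(1+u)=\frac{w^2}{ss'},\qquad \kappa_w=\frac{(1+u)^2}{1+2u}e^{-(s+s')u}\le1+\frac1{s+s'}.\tag{7}$$

### A.2 Proof of Proposition 1

Let $e=\{i,j\}$. Fix all entries outside the block $e\times e$, and suppose that the submatrix $\Theta_{-e}$ on the other indices is positive-definite. Let $x,y$ be columns $i,j$ restricted to those indices, and put $b=-x^\top\Theta_{-e}^{-1}y$.

Then $\Theta\succ0$ if and only if the Schur complement on $e$ is positive-definite. Its diagonal is a translate of $(\theta_{ii},\theta_{jj})$, and its off-diagonal entry is $b+\theta_{ij}$. Integrating out $\theta_{ii},\theta_{jj}$ with (3) gives

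$$\frac{c_{z+e}}{c_z}=\mathbb E^+[\bar J(b)\mid Z=z],\qquad \bar J(b)=\frac{\int\varphi(b+w)\,\nu(dw)}{\varphi(b)},\tag{8}$$

where $\varphi(0)=1$. Let $q(\gamma)=\int e^{-w^2/\gamma}\nu(dw)$, which is strictly increasing. By the symmetry of $\nu$ and $\cosh(2bw/\gamma)\ge1$,

$$\bar J(b)\ge\frac1{\varphi(b)}\int_0^\infty q(\gamma)\,e^{-\gamma-b^2/\gamma}\,d\gamma.\tag{9}$$

The densities $e^{-\gamma-b^2/\gamma}/\varphi(b)$ have a strictly monotone likelihood ratio in $|b|$. The right side of (9) is therefore strictly increasing in $|b|$, and at $b=0$ it equals $\bar J(0)=\bar\varphi$. If $i$ and $j$ are in different components, then $b=0$. The remaining claims follow by induction from $c_\emptyset=1$ and by averaging over $z$. ∎

## B Section 2 proofs

### B.1 Proof of Proposition 2

A distribution $\mu$ on $(0,\infty)$ belongs to $\mathcal M$ if and only if

$$\int(f-f')\,d\mu\ge0\quad\text{for all }0\le f\in C_c^\infty(0,\infty),\tag{10}$$

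because (10) says that $e^s\mu$ has a non-negative distributional derivative. So $\mathcal M$ is closed and convex. For $\mu=Fm\in\mathcal M$, Lemma 1 gives

$$U_\mu(s)=\iint e^{-\gamma-w^2/\gamma}F(s')\,d\gamma\,\nu(dw),\tag{11}$$

with $s'$ as in (4). As $s$ increases, $s'$ increases to $\gamma$. Hence $U_\mu$ is non-decreasing and $U_\mu\le\int q\,d\mu\le1$. Also $U_m=\mathcal K1=\bar\varphi$.

By (7), $\mu_n\to\mu$ implies $U_{\mu_n}\to U_\mu$ locally uniformly. Since $U_\mu\le1$ on $\mathcal M$, the functional $\mathcal E$ is continuous there. The divergence is lower semicontinuous with compact sublevel sets, so $\mathcal M_d$ is non-empty and compact.

Let $\mu\in\mathcal M_d$, and let $\mu^*\propto e^{dU_\mu}m$, which lies in $\mathcal M$. By convexity of the divergence, the right derivative of $\Phi_d((1-t)\mu+t\mu^*)$ at $t=0$ is at least

$$d\int U_\mu\,d(\mu^*-\mu)-KL(\mu^*\|\,m)+KL(\mu\,\|\,m)=KL(\mu\,\|\,\mu^*).$$

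Thus $\mu=\mu^*$, and in particular $e^{-d}\le F\le e^d$. The last inequality in (5) is $\Phi_d(\mu)\ge\Phi_d(m)$.

From (7), $-u\le s\,\partial_su\le0$, and so $|s\,\partial_s\kappa_w|\le\{3+2(s+s')u\}\kappa_w$. This bound is at most $C(1+1/s)$, so $U_\mu$ is continuously differentiable. Its integral against $m(ds')$ is at most $C$, by (3) and $(s+s')u\le w^2/\gamma+\gamma$. Hence $\xi=dF\,sU_\mu'$ is continuous and bounded.

Differentiating (11) with $s\,\partial_sF(s')=r^2\xi(s')$ now gives (6). Since $\kappa^{(2)}>0$ and $\xi\ge0$, either $\xi>0$ or $\xi\equiv0$. Finally, adding $\Phi_d(\mu)\ge\Phi_d(\mu')$ and $\Phi_{d'}(\mu')\ge\Phi_{d'}(\mu)$ gives $\mathcal E(\mu)\le\mathcal E(\mu')$. ∎

### B.2 Proof of Theorem 1: upper bound

The strategy is to change variables from the diagonal of $\Theta$ to regularised marginal precisions, and to show that their empirical distribution is close to $\mathcal M$. Write $\Phi^*=\max_{\mathcal M}\Phi_d$ and fix $\delta\in(0,1)$. For a positive-definite $\Theta$ of any dimension $n$, put

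$$s_i=1/[(\Theta+\delta I)^{-1}]_{ii}\ge\delta,\qquad \hat\mu=\frac1n\sum_i\delta_{s_i},\qquad T_i=s_i\Big(1+\sum_{e\ni i}u_e\Big).$$

Here $r_e$ and $u_e$, for an edge $e=\{i,j\}$, are given by (2) at $(\theta_{ij},s_i,s_j)$.

**Step 1: $\hat\mu$ is close to $\mathcal M$.** Deleting one index changes $(\Theta+\delta I)^{-1}$, padded with zeros, by a positive semidefinite matrix of rank one and trace at most $1/\delta$. Let $f$ be as in (10) and $\hat f=f-f'$. Since $\hat f(s)$ is bounded and Lipschitz in $1/s$, each deletion changes $\sum_i\hat f(s_i)$ by at most a constant.

Under $p^+$, given all entries except $\theta_{11}$, the Schur complement $E=1/(\Theta^{-1})_{11}$ has distribution $m$. This is the change of variables used in the sampler of Wang (2012). Moreover $s_1=E+\Delta$, where $\Delta\ge\delta$ does not depend on $\theta_{11}$. Integration by parts shows that $\hat f(s_1)$ has conditional mean $f(\Delta)\ge0$.

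Let $X=k^{-1}\sum_i\hat f(s_i)$, and let $X'$ be the same quantity after deleting index 1. Then $X'$ does not depend on $\theta_{11}$, and $|X-X'|\le C/k$. With $X_-=\max(-X,0)$, exchangeability gives

$$-\mathbb E^+X_-^2=\mathbb E^+[\hat f(s_1)X_-]\ge\mathbb E^+[\hat f(s_1)X'_-]-C/k\ge-C/k.\tag{12}$$

Take a sequence $f_1,f_2,\ldots$ that is $C^1$-dense among the functions in (10). Let $\mathcal N_\ell$ be the set of distributions on $[\delta,\infty)$ with $\int\hat f_i\,d\mu\ge-1/\ell$ for all $i\le\ell$. These closed sets decrease to a subset of $\mathcal M$.

By (7), $\mathcal E$ is bounded and continuous on distributions on $[\delta,\infty)$, so $\Phi_d$ has compact superlevel sets there. Its suprema over decreasing closed sets therefore converge to its supremum over their intersection. In particular,

$$\lim_{\ell\to\infty}\sup_{\mathcal N_\ell}\Phi_d\le\Phi^*.\tag{13}$$

**Step 2: the Jacobian.** Call $\Theta\succ0$ *regular* if its degrees and the absolute values of its entries are at most $L$, and its graph has no cycle of length at most $g$.

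**Lemma 2.** *Given $\delta,L,\epsilon>0$, there is $g$ such that every regular $\Theta$ satisfies*

$$|\theta_{ii}+\delta-T_i|\le\epsilon\ \text{ for all }i,\qquad \det\Big(\frac{\partial s_i}{\partial\theta_{jj}}\Big)\ge e^{-\epsilon n}\prod_e(1-r_e^4).$$

*Proof.* For edge weights $x_e\in(-1,1)$, let $H(x)$ be the Bethe Hessian, with entries

$$H_{ii}=1+\sum_{e\ni i}\frac{x_e^2}{1-x_e^2},\qquad H_{ij}=-\frac{x_{ij}}{1-x_{ij}^2}\ \text{ on edges},$$

and zeros elsewhere. On a tree, direct multiplication shows that $[H(x)^{-1}]_{ij}$ is the product of the $x_e$ along the path from $i$ to $j$.

Write $A=\Theta+\delta I$, $\Sigma=A^{-1}$, $S=\operatorname{diag}(s)$ and $M=SH(r^2)S$. Suppose first that the graph is a tree. Correlations in $\Sigma$ multiply along paths, by the Gaussian Markov property. So $A=S^{1/2}H(x)S^{1/2}$, where $x$ lists the edge correlations, and comparing entries gives $x=r$. Squared correlations also multiply along paths. Thus, with $\circ$ denoting the entrywise product,

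$$A_{jj}=T_j,\qquad(\Sigma\circ\Sigma)M=I.\tag{14}$$

For regular $\Theta$, the spectrum of $A$ and of each principal submatrix lies in $[\delta,\Lambda]$, where $\Lambda=L^2+L+1$. Fix $j$ and restrict $A$ to the ball of radius $t=\lfloor(g-1)/2\rfloor$ around $j$, which induces a tree. Consider the series $A^{-1}=\Lambda^{-1}\sum_l(I-A/\Lambda)^l$. In the columns indexed by $j$ and its neighbours, the terms with $l<t$ are unchanged by the restriction. These columns therefore change by $o_g(1)$ in $\ell^2$, and their entrywise squares change by $o_g(1)$ in $\ell^1$.

Both $T_j$ and column $j$ of $(\Sigma\circ\Sigma)M$ depend on $\Sigma$ only through these columns. So (14) holds up to $o_g(1)$, uniformly in $n$, with the second identity measured in the $\ell^1$ operator norm. The eigenvalues of $(\Sigma\circ\Sigma)M$ are then $1+o_g(1)$. As $\Sigma\circ\Sigma\succ0$, this forces $H(r^2)\succ0$. Since $\partial s_i/\partial\theta_{jj}=s_i^2\Sigma_{ij}^2$, for large $g$ the Jacobian determinant is at least $e^{-\epsilon n}/\det H(r^2)$.

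It remains to show that $\det H(x)\prod_e(1-x_e^2)\le1$ whenever $x\ge0$ and $H(x)\succ0$. Let $B$ act on functions of oriented edges by

$$(By)_{i\to j}=\sum_{l\sim i,\ l\ne j}x_{li}\,y_{l\to i}.$$

The weighted Ihara formula (Watanabe and Fukumizu, 2009, Theorem 2) states that

$$\det(I-B)=\det H(x)\prod_e(1-x_e^2).$$

Since $H(x)$ is positive-definite with non-positive off-diagonal entries, $h=H(x)^{-1}\mathbf 1$ is positive. Put $y_{i\to j}=(h_i-x_{ij}h_j)/(1-x_{ij}^2)$. Then $h_i=y_{i\to j}+x_{ij}y_{j\to i}$ and $1=h_i-\sum_lx_{li}y_{l\to i}$, so $y=\mathbf 1+By$.

Suppose that some $y_{i\to j}\le0$, and choose one with $h_i$ minimal. Then some $y_{l\to i}<0$, which gives $h_l<h_i$, a contradiction. Thus $y>0$ and $By<y$, so $B$ has spectral radius below one. Hence $\log\det(I-B)=-\sum_l\operatorname{tr}(B^l)/l\le0$. ∎

**Step 3: pruning.** If an event $\mathcal A$ depends only on $t$ given rows, then

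$$\mathbb P^+(\mathcal A)\le(1-\eta)^{-tk}\,\mathbb P(\mathcal A)\le C^t\,\mathbb P(\mathcal A).\tag{15}$$

Indeed, the submatrix on the other indices is independent of $\mathcal A$ and must be positive-definite. Conversely, if that submatrix is positive-definite and the $t$ vertices are isolated, then $\Theta\succ0$.

By (15), the expected number of cycles of length at most $g$ is bounded. Also, for $L$ large, a given row violates the bounds involving $L$ with probability at most $\epsilon^2$.

Fix $\delta$ and $\ell$, then take $\epsilon$ small, then choose this $L$, and finally take $g$ from Lemma 2. Call $V\subset\{1,\ldots,k\}$ *good* if $|V|\ge(1-\epsilon)k$, the submatrix $\Theta_V$ is regular, and $\hat\mu(\Theta_V)\in\mathcal N_\ell$. Delete all offending rows and all vertices on short cycles. Markov's inequality, (12) and the deletion bound of Step 1 show that, for large $k$,

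$$\mathbb P^+(\text{a good }V\text{ exists})\ge1-3\epsilon.\tag{16}$$

**Step 4: integration.** Fix $V$, with $n=|V|$, and the off-diagonal part $W$ of $\Theta_V$. The map from the diagonal to $s$ is injective, because $(1/s_i)$ is the gradient of the strictly concave function $\log\det(\Theta_V+\delta I)$. Since $\sum_iT_i=\sum_is_i+\sum_e(s_i+s_j)u_e$, Lemma 2 gives on the regular set

$$e^{-\operatorname{tr}\Theta_V}\prod_id\theta_{ii}\le e^{(\delta+2\epsilon)n}\prod_{e=\{i,j\}}\kappa_{\theta_{ij}}(s_i,s_j)\prod_im(ds_i).$$

Let $Q_s$ be the distribution of $W$ with independent entries, in which entry $(i,j)$ has law proportional to $(1-\eta)\delta_0+\eta\,\kappa_w(s_i,s_j)\nu(dw)$. Its normalising constant satisfies

$$\prod_{i<j}\{1-\eta+\eta\kappa(s_i,s_j)\}\le\exp\Big[\frac{dn}2\{\mathcal E(\hat\mu)-1\}+C_\delta\,\epsilon k+o(k)\Big].$$

Let $\mathcal C\subset\mathcal N_\ell$ be closed, and let $a\ge\sup_{\mathcal C}\Phi_d$ be real. Sanov's theorem and Varadhan's upper bound (Dembo and Zeitouni, 1998, Sections 6.2 and 4.3) give

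$$\int\mathbb I(\hat\mu\in\mathcal C)\,e^{dn\{\mathcal E(\hat\mu)-1\}/2}\,dm^{\otimes n}\le e^{na+o(n)}.$$

There are $e^{o_\epsilon(1)k}$ choices of $V$. Let $\mathcal A$ be any event in $(s,W)$ with $Q_s(\mathcal A)\le e^{-\beta k}$ for all $s$, where $\beta\ge0$. We obtain

$$\mathbb P(\text{some good }V\text{ has }\hat\mu\in\mathcal C\text{ and }(s,W)\in\mathcal A)\le e^{k\{a-\beta+\delta+o_\epsilon(1)+o(1)\}}.\tag{17}$$

Take $\mathcal C=\mathcal N_\ell$, $\beta=0$ and $\mathcal A$ the sure event. By (16), the left side is at least $(1-3\epsilon)c$. Let $k\to\infty$, $\epsilon\to0$, $\ell\to\infty$ and $\delta\to0$, in this order. By (13), $\limsup k^{-1}\log c\le\Phi^*$. ∎

### B.3 Proof of Theorem 1: lower bound

Take $\mu\in\mathcal M_d$. If $\mu=m$, Proposition 1 gives the bound. Otherwise $h=\xi/F$ is positive and continuous, and (6) reads

$$d\int\kappa^{(2)}(s,s')h(s')\,\mu(ds')=h(s).\tag{18}$$

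Conditions of this type control the non-backtracking spectrum of sparse graphs through trace estimates (Bordenave et al., 2018; Stephan and Massoulié, 2022). We also need the volume of the resulting matrices, so we argue differently. We insert edges one at a time in such a way that $\Theta^{-1}$ is a martingale.

**Step 1: an exact representation.** Let $e=\{i,j\}$ be a non-edge of $\Theta\succ0$, let $b$ be as in Section A.2, and put $\tilde s_i=1/(\Theta^{-1})_{ii}$. To *insert* $w$ at $e$ means to set $\theta_{ij}=w$ and adjust $\theta_{ii},\theta_{jj}$ so that $\tilde s_i,\tilde s_j$ are unchanged.

Apply Lemma 1 to the Schur complement on $e$. It shows that insertion is a bijection between the positive-definite matrices with the old and the new off-diagonal parts. It multiplies the measure $e^{-\operatorname{tr}\Theta}\prod_ld\theta_{ll}$ by

$$J_e(w)=\kappa_{b+w}(\tilde s_i,\tilde s_j)/\kappa_b(\tilde s_i,\tilde s_j).$$

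Start from $\operatorname{diag}(s)$ with independent $s_i\sim m$. During the time interval $[0,1]$, insert a weight at each non-edge at rate $\eta'\nu(dw)$, where $\eta'=-\log(1-\eta)$. The final off-diagonal part has its distribution under $p$. Composing the bijections shows that $c$ is the expected product of the factors $J_e(w)$ over all insertions.

Now let $Q$ be the law of the process with independent $s_i\sim\mu_0$ and rates $\eta'a_e(w)\nu(dw)$, where $a_e$ is bounded and predictable. The likelihood ratio for jump processes and Jensen's inequality give

$$\log c\ge-k\,KL(\mu_0\|\,m)+\eta'\,\mathbb E_Q\int_0^1\sum_{e\text{ non-edge}}\int\Big\{a_e\log\frac{J_e}{a_e}+a_e-1\Big\}\,d\nu\,dt.\tag{19}$$

**Step 2: the rates.** Fix $\vartheta\in(0,1)$ and $M$ with $\mu([1/M,M])>\vartheta$. Let $\mu_0$ be $\mu$ conditioned on this interval. By (18) and uniform continuity, there are $\rho<1$, a positive step function $\bar h$ and a symmetric step kernel $\bar K$ on the interval such that

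$$\inf(\bar K-\vartheta d\,\kappa^{(2)})>0,\qquad\int\bar K(s,s')\bar h(s')\,\mu_0(ds')<\rho\,\bar h(s).\tag{20}$$

Write $\bar K_{ij}=\bar K(s_i,s_j)$ and $\bar h_i=\bar h(s_i)$, where $s$ always denotes the initial diagonal. Let

$$G=\operatorname{diag}(s)^{1/2}\,\Theta^{-1}\operatorname{diag}(s)^{1/2},$$

with columns $G_i$, so that $G=I$ initially. Fix $L>1$ and put $\epsilon_k=k^{-1/10}$. Call a non-edge $e=\{i,j\}$ *available* if

$$\max\{|G_{ii}-1|,|G_{jj}-1|,|G_{ij}|\}\le\epsilon_k,\qquad \|G_i\|_2,\|G_j\|_2\le L,\qquad \operatorname{tr}G^4\le k^{3/2}.$$

An insertion at $e$ preserves the conditional Gaussian distribution of the other coordinates given those in $e$. It therefore changes $G$ by

$$\Delta=\beta(w)\,(X_iX_j^\top+X_jX_i^\top),\qquad (X_i,X_j)=(G_i,G_j)\,G_{e\times e}^{-1},$$

where $\beta(w)$ is the change in $G_{ij}$.

The insertion shifts $R_{ij}/(1-R_{ij}^2)$ by $-w/\sqrt{\tilde s_i\tilde s_j}$. Let $r$ be given by (2) at $(w,s_i,s_j)$. Uniformly over available pairs and $0<|w|\le M$, it follows that

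$$\beta(w)=r\,\{1+O(\epsilon_k)\},\qquad J_e(w)=\kappa_w(s_i,s_j)\{1+O(\epsilon_k)\}.$$

Set $a_e=0$ on unavailable pairs. On available pairs set

$$a_e(w)=\vartheta\,\kappa_w(s_i,s_j)\,\frac{r}{\beta(w)}\,\mathbb I(|w|\le M).$$

Since $r\kappa_w$ is odd in $w$, we have $\int a_e\beta\,d\nu=0$, so $G$ is a martingale under $Q$. Its jumps have rank at most two and bounded norm. Each pair jumps at rate $O(1/k)$, and $\eta'\int a_e\beta^2d\nu\le\bar K_{ij}/k$ for large $k$.

**Step 3: most pairs remain available.** We bound three quantities. Constants may depend on $L$ unless stated otherwise.

*The fourth moment.* In $\operatorname{tr}(G+\Delta)^4-\operatorname{tr}G^4$, the term linear in $\Delta$ has zero drift. The other terms are at most

$$C(\|G\Delta\|_F^2+1)\le C\{(G^4)_{ii}+(G^4)_{jj}+1\}.$$

So $\operatorname{tr}G^4$ has drift at most $C(\operatorname{tr}G^4+k)$, and Gronwall's inequality gives $\mathbb E_Q\operatorname{tr}G^4\le Ck$. The process freezes if $\operatorname{tr}G^4$ exceeds $k^{3/2}$, so this happens with probability $o(1)$.

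*The diagonal.* On available pairs,

$$|\Delta_{xx}|\le C|G_{xi}G_{xj}|+C|G_{ij}|(G_{xi}^2+G_{xj}^2).$$

We have $\sum_{i,j,x}G_{xi}^2G_{xj}^2\le\operatorname{tr}G^4$, and the sum of $G_{ij}^2$ over available pairs is at most $kL^2$. So $\sum_x(G_{xx}-1)^2$ has drift at most $C(k^{-1}\operatorname{tr}G^4+1)$, and its mean is bounded. At each time, the expected number of $x$ with $|G_{xx}-1|>\epsilon_k$ is $o(k)$.

*The second moment.* Define

$$N_l=\frac1{k\bar h_l}\sum_{x,y}\bar K_{lx}\bar h_y\,G_{xy}^2,\qquad N=\max_lN_l.$$

Only boundedly many of the processes $N_l$ are distinct. By (20) and the law of large numbers, $N(0)\le\rho$ with probability tending to one.

In the drift of $N_l$, replacing $X_i,X_j$ by $G_i,G_j$ costs $O(\epsilon_k)$. After this replacement we extend the sum of squares to all pairs. The drift is then at most

$$\frac1{k^2\bar h_l}\sum_{i,j,x,y}\bar K_{ij}\bar K_{lx}\bar h_y\big(G_{xi}^2G_{yj}^2+G_{xi}G_{xj}G_{yi}G_{yj}\big)+O(\epsilon_k).$$

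The first part equals $(k\bar h_l)^{-1}\sum_{i,x}\bar K_{lx}G_{xi}^2\bar h_iN_i$, which is at most $N^2$. The second part is at most $Ck^{-2}\|GDG\|_F\|GD'G\|_F$, where $D,D'$ are bounded diagonal matrices. This is at most $Ck^{-2}\operatorname{tr}G^4$, which is $O(k^{-1/2})$ while the process moves.

Before any jump, $G$ has operator norm at most $k^{3/8}$, so the jumps of $N_l$ are $O(k^{-5/8})$. Their total rate is $O(k)$. The martingale part of $N_l$ therefore has variance $O(k^{-1/4})$.

Fix $\rho'\in(\rho,1)$. By Doob's inequality, with probability tending to one,

$$N(t)\le\rho'+\int_0^tN(t')^2\,dt'\quad\text{for all }t\le1.$$

Comparison with the corresponding differential equation gives $N(t)\le\rho'/(1-\rho')$. Thus $\operatorname{tr}G^2\le C_0k$, where $C_0$ does not depend on $L$. It follows that at most $C_0k/L^2$ columns have norm above $L$, and that $o(k^2)$ pairs have $|G_{ij}|>\epsilon_k$.

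The expected number of edges is $O(k)$. Combining the three bounds, the expected fraction of pairs that are unavailable is at most $2C_0/L^2+o(1)$, uniformly in time.

**Step 4: conclusion.** On available pairs,

$$a_e\log(J_e/a_e)+a_e=\vartheta(1-\log\vartheta)\,\kappa_w(s_i,s_j)\,\mathbb I(|w|\le M)+O(\epsilon_k).$$

The main term is bounded independently of $L$. Let $k\to\infty$ and then $L\to\infty$ in (19). This gives

$$\liminf\frac{\log c}k\ge-KL(\mu_0\|\,m)+\frac d2\Big\{\vartheta(1-\log\vartheta)\iiint_{|w|\le M}\kappa_w\,d\nu\,d\mu_0\,d\mu_0-1\Big\}.$$

As $M\to\infty$ and then $\vartheta\to1$, the right side tends to $\Phi_d(\mu)=\Phi^*$. ∎

### B.4 Proof of Theorem 2

By (15), the first row is tight and its degree has bounded second moment. It therefore suffices to identify the limits of its Laplace functionals. For $\alpha\ge0$ and bounded continuous $f\ge0$, let

$$Y(\Theta)=\frac1n\sum_i\exp\Big\{-\alpha\theta_{ii}-\sum_{j:Z_{ij}=1}f(\theta_{ij})\Big\}.$$

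The corresponding functional of $\mathcal R_\mu$ is

$$L_\mu=\int e^{-\alpha s}\exp\Big\{-d\iint(1-e^{-\alpha su-f(w)})\,\kappa_w(s,s')\,\nu(dw)\,\mu(ds')\Big\}\mu(ds),$$

which is continuous in $\mu$ by (7). Fix finitely many pairs $(\alpha,f)$ and regard $Y$ and $L_\mu$ as vectors. Put $\mathcal L=\{L_\mu:\mu\in\mathcal M_d\}$. We show that $\mathbb E^+\operatorname{dist}(Y,\mathcal L)\to0$, using the notation of Section B.2.

Let $\tilde Y(s,W)$ be $Y(\Theta_V)$ with $\theta_{ii}$ replaced by $T_i$. Independence under $Q_s$ gives $\mathbb E_{Q_s}\tilde Y=L_{\hat\mu}+O_\delta(\epsilon)+o(1)$.

At fixed $s$, changing one entry of $W$ changes each coordinate of $n\tilde Y$ by at most 2. So its Doob martingale has increments bounded by 2. Its total conditional variance is at most $V_0=4\,\mathbb E_{Q_s}|Z|\le Ck\,\mathcal E(\hat\mu)$. The inequality of Freedman (1975) bounds the probability of a deviation $t$ by $2\exp\{-t^2/(2V_0+4t)\}$. Hence, for each $\zeta>0$, there is $\beta>0$ not depending on $\delta$ such that, for large $k$,

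$$Q_s\big(\mathcal E(\hat\mu)\le2,\ |\tilde Y-\mathbb E_{Q_s}\tilde Y|>\zeta\big)\le e^{-\beta k}.\tag{21}$$

By compactness, we may decrease $\beta$ so that $\Phi_d(\mu)<\Phi^*-\beta$ for every $\mu\in\mathcal M$ with $\operatorname{dist}(L_\mu,\mathcal L)\ge\zeta$. Take $\delta\le\min(\zeta,\beta/4)$ and set

$$\mathcal C_\ell=\{\mu\in\mathcal N_\ell:\ \mathcal E(\mu)\ge2\ \text{ or }\ \operatorname{dist}(L_\mu,\mathcal L)\ge\zeta\}.$$

As in (13), for large $\ell$ we have $\sup_{\mathcal C_\ell}\Phi_d\le\Phi^*-\beta$ and $\sup_{\mathcal N_\ell}\Phi_d\le\Phi^*+\beta/4$.

Apply (17) twice: to $\mathcal C_\ell$ with the sure event, and to $\mathcal N_\ell$ with the event in (21). Then divide by $c=e^{k\Phi^*+o(k)}$. For small $\epsilon$, with $\mathbb P^+$-probability tending to one, every good $V$ has $\operatorname{dist}(\tilde Y,\mathcal L)\le3\zeta$.

By Lemma 2, $|Y(\Theta_V)-\tilde Y|\le C(\delta+\epsilon)$. Passing from $\Theta$ to $\Theta_V$ affects only the deleted vertices and their neighbours. By Cauchy–Schwarz and the second moment of the degree, their expected number is at most $C\sqrt\epsilon\,k$. Together with (16), this gives $\limsup\mathbb E^+\operatorname{dist}(Y,\mathcal L)\le C(\zeta+\sqrt\epsilon)$, which proves the claim.

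By exchangeability, $\mathbb E^+Y$ lists Laplace functionals of the first row. So, for any limit point, some mixing distribution on $\mathcal M_d$ matches any given finite set of functionals. The mixing distributions form a compact set, so one of them matches all functionals. The statement on $d_k^+$ follows by uniform integrability. ∎

## C Section 3 proofs

Write $\psi=1/d_c$. The integral formula for $K_0$ gives

$$\psi=\iint\frac{|w|}\gamma\,e^{-\gamma-w^2/\gamma}\,d\gamma\,\nu(dw).$$

Since $\mathcal K1=\bar\varphi$, every bounded density $F$ satisfies

$$\mathcal E(Fm)-\bar\varphi=\langle F-1,\mathcal K(F-1)\rangle\le\|F-1\|^2.\tag{22}$$

### C.1 Proof of Theorem 3

**The maximiser for $d\le d_c$.** Let $f_\nu$ be the slab density. Substitute $w=\sqrt{ss'}\,\omega$, so that $r$ and $u$ depend only on $\omega$. Then

$$\frac{\kappa^{(2)}(s,s')}{\sqrt{s'}}=\sqrt s\int f_\nu(\sqrt{ss'}\,\omega)\,\frac{r^2e^{-(s+s')u}}{1-r^4}\,d\omega.$$

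By unimodality, this is non-increasing in $s'$. Every $\mu\in\mathcal M$ is stochastically at least as large as $m$. Also, (4) gives $r^2\sqrt{s/s'}=|r||w|/\gamma$. Therefore

$$\int\frac{\kappa^{(2)}(s,s')}{\sqrt{s'}}\,\mu(ds')\le\int\frac{\kappa^{(2)}(s,s')}{\sqrt{s'}}\,m(ds')=\frac1{\sqrt s}\iint|r|\frac{|w|}\gamma e^{-\gamma-w^2/\gamma}\,d\gamma\,d\nu<\frac\psi{\sqrt s}.$$

Suppose that $\mu\in\mathcal M_d$ and $\mu\ne m$. Integrating (6) against $s^{-1/2}m(ds)$ gives

$$0<\int s^{-1/2}\xi\,dm<d\psi\int s^{-1/2}\xi\,dm<\infty.$$

Hence $d>d_c$. This proves that $\mathcal M_d=\{m\}$ for $d\le d_c$.

**The maximiser for $d>d_c$.** Choose $M\ge1$ such that $d\psi_M>1$, where

$$\psi_M=\iint\min(|w|/\gamma,M)\,e^{-\gamma-w^2/\gamma}\,d\gamma\,d\nu.$$

Let $f(s)=\min(s^{-1/2},T)$ and $\bar f=\int f\,dm\le\sqrt\pi$. By (4), $(s')^{-1/2}\ge s^{-1/2}|w|/\gamma$. So $\mathcal Kf(s)\ge\psi_Ms^{-1/2}$ for $s\ge(M/T)^2$. As $T\to\infty$,

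$$\langle f-\bar f,\mathcal K(f-\bar f)\rangle\ge2\psi_M\log T-O(1),\qquad\|f-\bar f\|^2=2\log T+O(1).$$

For small $t>0$, the function $F_t=1-t(f-\bar f)$ is a non-decreasing density. By (22),

$$\Phi_d(F_tm)-\Phi_d(m)=\frac{t^2}2\big\{d\langle f-\bar f,\mathcal K(f-\bar f)\rangle-\|f-\bar f\|^2\big\}+O(t^3).$$

This is positive for $T$ large and then $t$ small. Thus $m\notin\mathcal M_d$.

**Rows and graphs.** The claims on $c$ follow from Theorem 1. In case (i), Theorem 2 gives the limit $\mathcal R_m$, which has the stated form by (3) and $su=w^2/\gamma$.

By Proposition 1, each edge has conditional probability at least $\eta\bar\varphi/(1-\eta+\eta\bar\varphi)$ given all the others. Revealing edges in turn couples $Z$ with an Erdős–Rényi subgraph having this edge probability. In case (i), their expected numbers of edges differ by $o(k)$.

In case (ii), (5) and compactness give $\min_{\mathcal M_d}\mathcal E>\bar\varphi$, so $\liminf d_k^+>d\bar\varphi$. Under $\mathcal R_\mu$, the degree is Poisson with random mean $dU_\mu(s)$. This mean is not constant, because $F\propto e^{dU_\mu}$ is not. Every mixture of these laws therefore has variance larger than its mean.

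**Correlations.** Take $e=\{1,2\}$ in Section A.2. Averaging (8) gives

$$\frac{\mathbb P^+(Z_{12}=1)}{\mathbb P^+(Z_{12}=0)}=\frac\eta{1-\eta}\,\mathbb E^+[\bar J(b)\mid Z_{12}=0].\tag{23}$$

The event $Z_{12}=0$ has probability tending to one. On it, $|b|=\sqrt{\tilde s_1\tilde s_2}\,|R_{12}|/(1-R_{12}^2)$. Each $\tilde s_i=1/(\Theta^{-1})_{ii}$ has distribution $m$ under $p^+$. So $b\to0$ in probability if and only if $R_{12}\to0$ in probability.

In case (i), the expectation in (23) tends to $\bar\varphi$. The strict monotonicity of the bound (9) then forces $b\to0$.

For case (ii), we first show that $\bar J(b)$ is uniformly integrable. Positive-definiteness requires

$$\theta_{11}>x^\top\Theta_{-e}^{-1}x,\qquad \theta_{22}>y^\top\Theta_{-e}^{-1}y,$$

and these two thresholds sum to at least $2|b|$. The arguments for (8) and (15) give

$$\mathbb E^+[\bar J(b);\,|b|>M,\ Z_{12}=0]=\frac{1-\eta}\eta\,\mathbb P^+(|b|>M,\ Z_{12}=1)\le Ce^{-2M}.$$

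Since $\bar J$ is continuous, uniform integrability follows. If $R_{12}\to0$ along a subsequence, then (23) gives $d_k^+\to d\bar\varphi$ along it, a contradiction. ∎

### C.2 Proof of Corollary 1

Let $\mathbb E_0$ refer to the Erdős–Rényi graph with edge probability $\eta_0$, and put $D(z)=c_z/\bar\varphi^{|z|}\ge1$. The distribution of $Z$ under $p^+$ has density $D/\mathbb E_0D$ with respect to that graph. The two priors agree given $Z$, so

$$KL(\tilde p^+\|\,p^+)=\log\mathbb E_0D-\mathbb E_0\log D\le\log c-\binom k2\log(1-\eta+\eta\bar\varphi).$$

This is $o(k)$ by Theorem 3(i), since $k\eta\to d_0/\bar\varphi\le d_c$. The claim on posteriors follows from the chain rule for the divergence. ∎

### C.3 Proof of Theorem 4

Write $\mu_d=Fm$ and $\epsilon=d\psi-1$. Define $\ell_*$ by $\pi^2vd_c/(2\ell_*^2)=\epsilon$. We must show that $\mathcal E(\mu_d)-\bar\varphi=e^{-(1+o(1))\ell_*}$.

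Put $s=e^{-x}$. The map $\xi\mapsto\chi$, with $\chi(x)=\xi(s)\sqrt s\,e^{-s/2}$, is an isometry from $L^2(m)$ to $L^2(\mathbb R)$. By (7), it turns $\mathcal K_2$ into the operator with kernel

$$\tilde j(x,x')=\int\frac{w^2}\varrho\,e^{-\varrho\cosh\{(x-x')/2\}}\,\nu(dw),\qquad\varrho=\sqrt{4w^2+e^{-x-x'}}.$$

As $x\to\infty$, $\tilde j(x,x+y)$ increases strictly to $j(y)$. Moreover $\int j=\psi$ and $j(y)\le C/\cosh(y/2)$.

**Upper bound.** As $d\downarrow d_c$, every limit point of $\mu_d$ lies in $\mathcal M_{d_c}=\{m\}$. Since $F\le e^d$, it follows that $\int\xi\,dm=\int s\,d\mu_d-1\to0$. As $\xi$ is non-negative and bounded, $\|\xi\|\to0$. Write $\|\xi\|^2=e^{-\ell}$.

Hardy's inequalities give

$$\int_0^1\{F-F(1)\}^2ds\le4\int_0^1\xi^2ds,\qquad\int_1^\infty\{F-F(1)\}^2dm\le4\int_1^\infty(F')^2dm.$$

Hence $\|F-1\|\le C\|\xi\|$. By (5) and Jensen's inequality,

$$\log\sup F\le d\,(\sup U_{\mu_d}-\bar\varphi)\le d\int q\,(F-1)\,dm\le C\|\xi\|.$$

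Let $\mathcal D=\psi-\langle\xi,\mathcal K_2\xi\rangle/\|\xi\|^2$. By (6), $d\langle\xi,\mathcal K_2\xi\rangle=\int\xi^2/F\,dm$, and so

$$d\,\mathcal D\le\epsilon+Ce^{-\ell/2}.\tag{24}$$

We now bound $\mathcal D$ from below. Consider the unit vectors $f_d(y)=\sqrt\ell\,\chi(\ell y)/\|\xi\|$ in $L^2(\mathbb R)$.

Since $\sup_{x\le0}\int\tilde j(x,x')\,dx'<\psi$, the inequality $2\chi(x)\chi(x')\le\chi(x)^2+\chi(x')^2$ gives $\int_{-\infty}^0f_d^2\le C\mathcal D\to0$. Since $\xi$ is bounded, $\int_{1+a}^\infty f_d^2\le Ce^{-a\ell}\to0$ for each $a>0$. Finally, $\tilde j(x,x')\le j(x-x')$ and $\chi\ge0$. With $\hat f_d$ the unitary Fourier transform, this gives

$$\ell^2\mathcal D\ge\int\ell^2\,\Omega(t/\ell)\,|\hat f_d(t)|^2\,dt,\qquad\Omega(t)=\int(1-\cos ty)\,j(y)\,dy.$$

Here $\Omega(t)\sim vt^2/2$ as $t\to0$, and $\Omega(t)\ge C^{-1}\min(t^2,1)$.

Along any sequence on which $\ell^2\mathcal D$ is bounded, the $f_d$ are therefore tight in both space and frequency. Hence they are precompact in $L^2$. Any limit $f$ has unit norm and support in $[0,1]$. Fatou's lemma shows that $f\in H^1(\mathbb R)$, and with Wirtinger's inequality it gives

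$$\liminf\ell^2\mathcal D\ge\frac v2\int(f')^2\ge\frac{\pi^2v}2.$$

By (24), $\ell\ge(1-o(1))\ell_*$. By (22), $\mathcal E(\mu_d)-\bar\varphi\le Ce^{-\ell}$, which is the upper bound.

**Lower bound.** Since $\xi>0$, equation (6) and the Schur test give, for every $\xi_0\in L^2(m)$,

$$d\langle\xi_0,\mathcal K_2\xi_0\rangle\le d\int\xi_0^2\,\frac{\mathcal K_2\xi}\xi\,dm=\int\frac{\xi_0^2}F\,dm.\tag{25}$$

Fix $a>0$, and now let $\ell=(1+a)\ell_*$. Choose $0\le f\in C_c^\infty(0,1)$ with $\int f^2=1$ and $\int(f')^2\le\pi^2(1+a)$. Let $\xi_0$ correspond to $\chi_0(x)=f(x/\ell)$.

For $x,x'\ge x_0$, the kernel $\tilde j$ dominates the convolution kernel obtained by replacing $\varrho$ with $\varrho_0=\sqrt{4w^2+e^{-2x_0}}$. That kernel is at most $j$, and its mass is

$$\int\Big\{\varrho_0K_0(\varrho_0)-e^{-2x_0}\frac{K_0(\varrho_0)}{\varrho_0}\Big\}\,d\nu\ge\psi-Ce^{-x_0/2},$$

because $yK_0(y)$ is Hölder continuous of order $1/2$ on $[0,\infty)$. On the support of $\chi_0$ we may take $x_0$ proportional to $\ell$. Using $\Omega(t)\le vt^2/2$,

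$$\frac{d\langle\xi_0,\mathcal K_2\xi_0\rangle}{\|\xi_0\|^2}\ge d\psi-\frac{d\pi^2v(1+a)}{2\ell^2}-o(\ell^{-2})=1+\Big\{\frac a{1+a}+o(1)\Big\}\epsilon.$$

The function $\xi_0$ vanishes below $e^{-\ell}$, and $F$ is non-decreasing. So (25) gives $F\le1-\epsilon/C_a$ on $(0,e^{-\ell}]$. By (5),

$$d\{\mathcal E(\mu_d)-\bar\varphi\}\ge2\int(F\log F-F+1)\,dm\ge\int_{F\le1}(1-F)^2\,dm\ge\frac{\epsilon^2e^{-\ell}}{2C_a^2}.$$

Since $\log(1/\epsilon)=o(\ell_*)$ and $a$ is arbitrary, the lower bound follows. ∎

### C.4 Proof of Proposition 3

For the moment slab,

$$q(\gamma)=(1+2\sigma^2/\gamma)^{-3/2}\le\min\Big\{\frac\gamma{2\sigma^2},\Big(\frac\gamma{2\sigma^2}\Big)^{3/2}\Big\}.$$

Let $d\le45\sigma^2$ and $\mu\in\mathcal M_d$. Put $D=d\,\mathcal E(\mu)$ and $y=d\int q\,d\mu$. By Section B.1, $0\le dU_\mu\le y$, so $D\le y$ and $F\le e^y$. Hence $\mu$ is stochastically dominated by $y+E$, where $E\sim m$. The second bound on $q$ gives

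$$y\le C\sigma^{-1}(1+y^{3/2}),$$

with an absolute constant $C$. So either $y\le2C/\sigma$ or $y\ge\sigma^2/(2C)^2$.

In the first case $D\le A/\sigma$, with $A=2C$. In the second case we use the first bound on $q$, the entropy inequality with $\int e^{s/2}dm=2$, and (5). They give

$$\frac{2y}{45}\le\int s\,d\mu\le2KL(\mu\,\|\,m)+2\log2\le D+2\log2.$$

So $D\ge a\sigma^2$ for an absolute $a>0$ and all large $\sigma$.

The second case occurs at $d=45\sigma^2$. To see this, let $\mu_0\in\mathcal M$ be the distribution of $\sigma^2+E$, so that $KL(\mu_0\|\,m)=\sigma^2$. For $s,s'\ge\sigma^2$, (7) gives $(s+s')u\le2w^2/\sigma^2$. Hence $\mathcal E(\mu_0)\ge q(\sigma^2/2)=5^{-3/2}$, and every maximiser satisfies

$$D\ge2\Phi_d(\mu_0)+d\ge(45\cdot5^{-3/2}-2)\sigma^2\ge2\sigma^2.$$

Let $d_*\le45\sigma^2$ be the infimum of the values of $d$ at which some maximiser has $D\ge a\sigma^2$. Since $D\le d$, we have $d_*\ge a\sigma^2$. For $d<d_*$, all maximisers have $D\le A/\sigma$. For $d>d_*$, all have $D\ge a\sigma^2$, by the monotonicity in Proposition 2. Theorem 2 transfers these bounds to $d_k^+$. ∎
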